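# TRIM: Tight Rates and Impossibility Results for Min-max Two-factor Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A $c$-factor approximation for a class estimates every distribution to within $c$ times its distance from the class, plus a multiple of the class's min-max rate. For piecewise polynomials, the TURF estimator of Hao, Jain, Orlitsky and Ravindrakumar achieves $c=2+\alpha$ with the multiple $\alpha^{-3/2}$. Its authors asked for the exact exponent of $\alpha$ for various classes.

We show that the exponent is not always zero, and determine it for several natural classes. For uniform distributions on an unknown interval, the min-max rate is $1/n$, but the best additive term is $\Theta(\min\{1/(\alpha n),\,n^{-2/3}\})$. It is attained in near-linear time. For uniform distributions on convex sets, the exponent is $1/3$ in the plane and $0$ in higher dimensions. Sets with smooth boundaries realize every exponent in $(0,1)$. We also show that two is not a universal factor: every number in $[2,\infty)$ is the optimal factor of a location family of piecewise quadratics.

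## 1 Introduction

A good distribution estimator should be accurate when its model is correct, and should lose little when the model is slightly wrong. We study whether both goals can be met optimally at once.

Let $\hat f$ be an estimate of an arbitrary distribution $f$, based on $n$ independent samples. Write $\|f-g\|$ for total variation distance, which is half the $\ell_1$ distance, and $\|f-\mathcal C\|$ for the distance from $f$ to a class $\mathcal C$. The first goal is measured by the *min-max rate*
$$\mathcal R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|.$$
Following Hao et al. (2022), call $\hat f$ a *$c$-factor approximation* if for every $f$,
$$\mathbb E\|\hat f-f\|\le c\,\|f-\mathcal C\|+O(\mathcal R_n(\mathcal C)).$$
The infimum of the achievable $c$ is the *optimal factor* of $\mathcal C$.

For the class $\mathcal P_{t,d}$ of $t$-piece degree-$d$ polynomial densities, the method of Yatracos (1985) gives factor 3, and Acharya et al. (2017) obtain a near-linear running time. Factors below 2 are impossible already for two-piece histograms (Chan et al., 2014). For $0<\alpha<1$ and every $f$, TURF (Hao et al., 2022) guarantees
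$$\mathbb E\|\hat f-f\|\le(2+\alpha)\|f-\mathcal P_{t,d}\|+O\Big(\alpha^{-3/2}\sqrt{t(d+1)/n}\Big).\tag{1}$$
For a single piece, the exponent $3/2$ improves to $1/2$. Hao et al. leave open the exact exponent for this and other classes.

Work on finite classes might suggest that no dependence on $\alpha$ is ever needed. Building on Bousquet et al. (2019; 2021), Kale et al. (2026) and Aamand et al. (2026) achieve factor exactly 2 for any $M$ distributions, with additive term $O(\sqrt{\log M/n})$. This matches the worst-case min-max rate of such classes.

Many classes, however, can be learned faster than $n^{-1/2}$. Baraud (2021) gives robust estimators with such fast rates, as do Baraud and Birgé (2015) in Hellinger distance, but without the optimal leading constant. The following informal example indicates why the optimal constant and the fast rate conflict.

**Example.** Suppose the samples look uniform on $[0,1]$, except that their density on the last stretch of length $w$ is lower by a factor $1-\delta$. The source may be the uniform distribution on $[0,1]$ with mass $\delta w$ deleted. It may equally be the uniform distribution on $[0,1-w]$ with outliers of mass about $(1-\delta)w$.

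To achieve factor two under the first explanation, an estimate may lower the mass of the stretch by at most about $\delta w$. Under the second, it must lower that mass by at least about $\delta w$. It therefore has to estimate $\delta w$, in noise of order $\sqrt{w/n}$. A factor $2+\alpha$ forgives an error of $\alpha w$, and the two quantities balance at $1/(\alpha n)$.

## 2 Contributions

Define the best additive term at factor $c\ge1$ by
$$\mathcal R_n^c(\mathcal C)=\inf_{\hat f}\sup_f\big(\mathbb E\|\hat f-f\|-c\|f-\mathcal C\|\big)\ \ge\ \mathcal R_n(\mathcal C),$$
where $f$ ranges over all distributions. The *exponent* of $\mathcal C$ is the infimum of the $\theta\ge0$ for which $\mathcal R_n^{2+\alpha}=O(\alpha^{-\theta}\mathcal R_n)$, uniformly in $n$ and $0<\alpha\le1$.

We consider the uniform distributions on three kinds of sets.

- $\mathcal U$: bounded intervals. This is $\mathcal P_{1,0}$ with its interval unknown. Put $\rho=0$.
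- $\mathcal K_D$, for $D\ge2$: convex subsets of the unit ball of $\mathbb R^D$ that fill at least half of it. Put $\rho=(D-1)/2$.
- $\mathcal H_s$, for $s>1$: the sets $\{(x,y):0\le x\le1,\ 0\le y\le b(x)\}$, where $b:[0,1]\to[1/2,1]$ has Hölder norm $\|b\|_{C^s}\le2$. Put $\rho=1/s$.

These classes have min-max rate $\Theta(n^{-1/(1+\rho)})$. Such rates are classical (see Korostelev and Tsybakov, 1993), and our proofs recover them.

**Exact Exponents:** Our main result determines the whole trade-off between the factor and the additive term, including the endpoint $\alpha=0$.

**Theorem 1.** *For each of $\mathcal U$, $\mathcal K_2$ and $\mathcal H_s$, uniformly over $n\ge1$ and $0\le\alpha\le1$,*
$$\mathcal R_n^{2+\alpha}=\Theta\Big(\min\Big\{\alpha^{-\frac{1-\rho}{1+\rho}}\,n^{-\frac1{1+\rho}},\ \ n^{-\frac2{3+\rho}}\Big\}\Big).$$
*Each class has optimal factor $2$, but none has a $2$-factor approximation. For $\mathcal U$, the upper bound is attained in $O(n\log n)$ time.*

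The cost of factor two disappears as the dimension grows.

**Theorem 2.** *For $D\ge3$, the class $\mathcal K_D$ has optimal factor $2$ and exponent $0$. More precisely,*
$$\mathcal R_n^{2+\alpha}(\mathcal K_3)=O\Big(n^{-1/2}\log\frac{2}{\max\{\alpha,n^{-1/4}\}}\Big),\qquad \mathcal R_n^{2}(\mathcal K_D)=\Theta\big(n^{-2/(D+1)}\big)\ \text{ for }D\ge4 .$$

| Class | Min-max rate | Exponent | Best additive term at factor 2 |
|---|---|---|---|
| $\mathcal U$ | $n^{-1}$ | $1$ | $n^{-2/3}$ |
| $\mathcal H_s$ | $n^{-s/(s+1)}$ | $(s-1)/(s+1)$ | $n^{-2s/(3s+1)}$ |
| $\mathcal K_2$ | $n^{-2/3}$ | $1/3$ | $n^{-4/7}$ |
| $\mathcal K_3$ | $n^{-1/2}$ | $0$ | $n^{-1/2}$, up to a factor $\log n$ |
| $\mathcal K_D$, $D\ge4$ | $n^{-2/(D+1)}$ | $0$ | $n^{-2/(D+1)}$ |

The lower bounds apply to all estimators, including randomized ones and those with outputs outside the class. In prediction problems, it is known that relaxing a leading constant can speed up the remainder (Lecué and Mendelson, 2012). We know of no earlier positive lower bound on the exponent considered here.

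The upper bounds also improve on the available methods. For intervals, (1) gives an additive term of order $n^{-1/2}$. For $\rho>0$, applying the optimal finite-class estimators to a net gives factor 2 with additive term $n^{-1/(2+\rho)}$. For $\mathcal K_2$ this is $n^{-2/5}$, against the optimal $n^{-4/7}$.

**Optimal Factors:** Hao et al. show that a factor for $\mathcal P_{t,d}$ passes to any class whose min-max rate is matched by the resulting error bound. Without that condition, no finite factor works for all subclasses of $\mathcal P_{4,2}$, whatever the estimator.

Let $\varphi$ be a piecewise polynomial density supported on $[0,b]$, with $\sqrt\varphi$ Lipschitz on $[0,\infty)$ and a jump $J=\varphi(0)>0$ at the origin. Let $2V$ be the total variation of the function $\varphi$ on $\mathbb R$, so that $V=\max\varphi$ if $\varphi$ is unimodal. Write $\varphi_\theta=\varphi(\cdot-\theta)$ and $\mathcal T_\varphi=\{\varphi_\theta:0\le\theta\le1\}$.

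**Theorem 3.** *The class $\mathcal T_\varphi$ has min-max rate $\Theta(1/n)$ and optimal factor $c^*=1+V/J$. For fixed $c$,*
$$\mathcal R_n^c(\mathcal T_\varphi)=\begin{cases}\Theta(n^{-1/2}),&2<c<c^*,\\ \Theta(n^{-1}),&c>c^*.\end{cases}$$
*Every $c^*\in[2,\infty)$ occurs for some $\mathcal T_\varphi\subset\mathcal P_{4,2}$.*

We do not determine the exponent of the full class $\mathcal P_{t,d}$, nor whether the logarithm for $\mathcal K_3$ is necessary. Our estimators for $\mathcal K_D$ and $\mathcal H_s$ are not claimed to be efficient.

## 3 Setup

### 3.1 Notation and Definitions

We identify absolutely continuous measures with their densities, and write $g(B)$ for the mass that $g$ gives to $B$. The volume of $A$ is $|A|$, and $u_A=\mathbf 1_A/|A|$. The common part $f\wedge g$ of two distributions has mass $1-\|f-g\|$. The empirical distribution is $\nu$. We put $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, which is at most the Kullback–Leibler divergence.

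The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the class and, in Theorem 3, on $c$. An estimator has *guarantee $(c,\epsilon)$* if $\mathbb E\|\hat f-f\|\le c\|f-\mathcal C\|+\epsilon$ for all $f$.

### 3.2 Preliminaries

The following three lemmas are proved in Appendix A. The first underlies our lower bounds. It generalizes the birthday-paradox constructions of Chan et al. (2014) and Hao et al. (2022), and uses the latter's random arcs and atoms.

**Lemma 4.** *Let $\hat f$ have guarantee $(c,\epsilon)$, and let $q$ be the density of its absolutely continuous part. Let $p\in\mathcal C$ and $g$ be probability densities. Suppose $\tau$ takes finitely many values in $[0,1]$ and $\tau p\le g$. Then, for samples drawn from $g$,*
$$\mathbb E_g\int\tau\,(p-q)_+\ \le\ (c-1)\Big(1-\int\tau p\Big)+\epsilon .$$

The second underlies our upper bounds. It reduces the error of an estimate to its mass deficits on its own sublevel sets.

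**Lemma 5.** *Let $u_A=\lambda\mathbf 1_A$, let $0\le h\le u_A$, and put $\omega=1-\int h$. For $q\ge0$ define*
$$\mathcal L(q)=1-\int\min\{q/\lambda,1\}\,h,\qquad e(\mu)=\int_{A\cap\{q<\mu\lambda\}}(h-q).$$
*If distributions $\hat f,f$ satisfy $\hat f\ge q$ and $f\ge h$, then $\|\hat f-f\|\le\mathcal L(q)$. For every $\gamma\in[0,1]$,*
$$\mathcal L(q)\le(2-\gamma)\,\omega+\frac{\gamma^2}4+(1-\gamma)\,e(1)+\int_0^1e(\mu)\,d\mu .$$

The third is a relative-deviation bound of a standard kind.

**Lemma 6.** *For a distribution $f$ on $\mathbb R$ and $0<\beta\le1$, let*
$$Z=\sup_B\max\{f(B)-(1+\beta)\nu(B),\ \nu(B)-(1+\beta)f(B)\},$$
*where $B$ ranges over open half-lines. Then $Z\ge0$ and $\mathbb EZ\lesssim1/(\beta n)$.*

## 4 A Lower Bound for Uniform Distributions

### 4.1 Intuition and Results

Say that $\mathcal C$ has *$m$ caps of size $v$* if some set $A$ contains disjoint subsets $C_1,\dots,C_m$, each of volume $v|A|$, such that
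$$u_{A_S}\in\mathcal C\quad\text{for every }S\subseteq\{1,\dots,m\},\qquad\text{where }A_S=A\setminus\textstyle\bigcup_{j\in S}C_j .$$

We run the introductory example on all caps at once. Each cap has relative density $1$, $1-\delta$ or $(1-\delta)^2$. Explaining the data by the whole set $A$ limits the total mass that the estimator may remove from the caps. Explaining the same data with the middle-density caps deleted forces most of that removal onto those caps.

The estimator cannot meet both demands, because the likelihood of the middle state is dominated by those of its two neighbors. Using three states gives this domination pointwise. With two states, the likelihood ratio would not be bounded by a constant.

**Lemma 7.** *Suppose $\mathcal C$ has $m$ caps of size $v$. Put $w=mv$ and $\kappa=10^{-3}$. If*
$$0<\delta\le\kappa,\qquad 0\le\alpha\le\kappa\delta,\qquad w\le\kappa\delta,\qquad nv\delta^2\le\tfrac12,$$
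*then $\mathcal R_n^{2+\alpha}(\mathcal C)\ge\kappa\delta w$.*

### 4.2 The Three-State Construction

*Proof of Lemma 7.* Rescale volume so that $|A|=1$, and put $r=1-\delta$. For $\sigma\in\{0,1,2\}^m$, let $\psi_\sigma$ equal $r^{\sigma_j}$ on $C_j$, one on the rest of $A$, and zero elsewhere. Let $g_\sigma=\psi_\sigma/\int\psi_\sigma$.

Draw the $\sigma_j$ independently with probabilities
$$(\pi_0,\pi_1,\pi_2)=(400,20,1)/421,$$
and then draw the samples from $g_\sigma$. Let $w_k=v\cdot\#\{j:\sigma_j=k\}$, so that $\mathbb Ew_k=\pi_kw$.

Take an estimator with guarantee $(2+\alpha,\epsilon)$, and let $q$ be as in Lemma 4. Define
$$x_j=\int_{C_j}(1-q)_+,\qquad a_k=\mathbb E\sum_{j:\,\sigma_j=k}x_j .$$

*Step 1: no cap is deleted.* Apply Lemma 4 with $g=g_\sigma$, $p=u_A$ and $\tau=\psi_\sigma$. Here $1-\int\tau p\le\delta(w_1+2w_2)$, and $\tau\ge r^2$ on $A$. Averaging over $\sigma$ gives
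$$r^2(a_0+a_1+a_2)\le1.1\,(1+\alpha)\,\pi_1\delta w+\epsilon.\tag{2}$$

*Step 2: the middle caps are deleted.* Let $S=\{j:\sigma_j=1\}$, and take
$$p=u_{A_S},\qquad \tau=\tau_0\psi_\sigma,\qquad \tau_0=\frac{1-w_1}{1-\delta w_1}\in[\tfrac12,1].$$
Since $\int\psi_\sigma\le1-\delta w_1$, we have $\tau p\le g_\sigma$. Direct calculation gives
$$\frac{1-\int\tau p}{\tau_0}=\frac{rw_1+(1-r^2)w_2}{1-w_1}.$$
On $A_S$, the function $\psi_\sigma$ differs from one only on the caps in state 2. Hence
$$\frac1{\tau_0}\int\tau(p-q)_+\ge\int(p-q)_+-\frac{(1-r^2)w_2}{1-w_1}.$$
Because $q$ has mass at most one,
$$\int(p-q)_+\ge1-q(A_S)\ge\sum_{j\in S}q(C_j)\ge w_1-\sum_{j\in S}x_j .$$
Lemma 4 and $1-r^2\le2\delta$ now yield
$$w_1-\mathbb E_{g_\sigma}\sum_{j\in S}x_j\le\frac{1+\alpha}{1-w}\,(rw_1+4\delta w_2)+2\epsilon .$$
Use $rw_1+4\delta w_2\le w$ and $\frac{1+\alpha}{1-w}\le1+2(\alpha+w)$, and average over $\sigma$. This gives
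$$a_1\ge0.8\,\pi_1\delta w-2(\alpha+w)w-2\epsilon.\tag{3}$$

*Step 3: the middle caps cannot be singled out.* Fix $j$ and the other coordinates of $\sigma$. Let $g_0,g_1,g_2$ be the densities for the three values of $\sigma_j$. Their normalizing constants are $z_k=z+vr^k$ for some $z\ge1/2$, so
$$\frac{z_0z_2}{z_1^2}=1+\frac{zv\delta^2}{z_1^2}\le1+2v\delta^2 .$$
Pointwise, $z_1g_1=\sqrt{z_0g_0\cdot z_2g_2}$, and also $\pi_1=\sqrt{\pi_0\pi_2}$. By the arithmetic–geometric mean inequality and $e^{1/2}<2$,
$$\pi_1g_1^{\otimes n}\le e^{nv\delta^2}\sqrt{\pi_0g_0^{\otimes n}\cdot\pi_2g_2^{\otimes n}}\le\pi_0g_0^{\otimes n}+\pi_2g_2^{\otimes n}.$$
Integrate $x_j\ge0$ against both sides, average over the other coordinates, and sum over $j$. We obtain
$$a_1\le a_0+a_2.\tag{4}$$

By (4), the left side of (2) is at least $2r^2a_1$. Substituting (3),
$$5\epsilon\ge\big(1.6r^2-1.1(1+\alpha)\big)\pi_1\delta w-4(\alpha+w)w\ge(0.023-0.008)\,\delta w .\qquad\blacksquare$$

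### 4.3 Applying the Bound

For every sufficiently small $v$, each of our uniform classes has $m\asymp v^{-\rho/(1+\rho)}$ caps of size $v$. Their total size is $w\asymp v^{1/(1+\rho)}$.

- For $\mathcal U$, take $A=[0,1]$ and the single cap $(1-v,1]$.
- For $\mathcal K_D$, take the ball. It has $\asymp\ell^{-(D-1)}$ disjoint spherical caps of angular radius $\ell$, each of volume $\asymp\ell^{D+1}$.
- For $\mathcal H_s$, take the unit square. Cut $\lfloor1/\ell\rfloor$ disjoint smooth bumps from its top edge, each of width $\ell$ and of height a small constant times $\ell^s$.

We first recover the lower bound on the min-max rate. Take $v\asymp1/n$ with $v\le1/(4n)$ and $w\le1/2$. Toggling one cap changes its mass by at least $v$, and changes the law of the sample by at most $2nv\le1/2$. Assouad's lemma gives $\mathcal R_n\gtrsim w\asymp n^{-1/(1+\rho)}$.

Now suppose $\rho<1$. Put
$$\alpha_n=n^{-1/(3+\rho)},\qquad\delta=C\max\{\alpha,\alpha_n\},\qquad v=\frac1{2n\delta^2}.$$
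For a large constant $C$, the size $v$ is small enough, $\alpha\le\kappa\delta$, and $w/\delta\asymp(n\delta^{3+\rho})^{-1/(1+\rho)}$ is at most $\kappa$. If $\delta\le\kappa$, Lemma 7 gives
$$\mathcal R_n^{2+\alpha}\gtrsim\delta\,(n\delta^2)^{-1/(1+\rho)}\asymp\max\{\alpha,\alpha_n\}^{-\frac{1-\rho}{1+\rho}}\,n^{-\frac1{1+\rho}}.\tag{5}$$
If $\delta>\kappa$, the same bound follows from $\mathcal R_n^{2+\alpha}\ge\mathcal R_n$. This is the lower bound of Theorem 1.

Finally, for every $\rho$, factors $c<2$ are impossible. Apply Lemma 4 with $g=u_A$, $p=u_{A\setminus C_1}$ and $\tau=1-v$. Since $\int(p-q)_+=\|\hat f-p\|\ge v-\|\hat f-g\|$ and $g\in\mathcal C$, we get
$$(1-v)(v-\epsilon)\le(c-1)v+\epsilon .$$
Thus $2\epsilon\ge v(2-c-v)$, which is a positive constant for small fixed $v$.

## 5 A Matching Estimator for Uniform Distributions

### 5.1 Intuition and Results

Our estimators inflate a pilot estimate $g$ and then cut off its top. Inflation covers the random shortfalls of $g$. Cutting restores the total mass and flattens the estimate over the bulk of its support. With $\alpha_n=n^{-1/(3+\rho)}$ as before, set
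$$\beta=\tfrac1{20}\max\{\alpha,\alpha_n\}.$$

> **TRIM$(g)$.** If $(1+\beta)\int g>1$, choose $\Lambda$ so that $q=\min\{(1+\beta)g,\Lambda\}$ has mass one. Otherwise take $\Lambda=\infty$. Output $q$, placing any missing mass arbitrarily.

We will bound the deficits in Lemma 5 in the form
$$e(\mu)\le3\beta\omega+\xi\qquad\text{for all }0<\mu\le1,\tag{6}$$
with $\xi\ge0$. Given (6), apply that lemma with $\gamma=0$ if $\alpha\ge\alpha_n$, and with $\gamma=6\beta$ otherwise. This yields
$$\mathcal L(q)\le(2+\alpha)\,\omega+2\xi+\alpha_n^2\,\mathbf 1\{\alpha<\alpha_n\}.\tag{7}$$
The derivation is linear, so if (6) holds in expectation, then so does (7).

### 5.2 Intervals

For $\mathcal U$, the pilot is the estimator of Grenander (1956) with a prescribed mode $x_0$. To the left of $x_0$, it is the slope of the greatest convex minorant of $x\mapsto\nu(-\infty,x)$ on $(-\infty,x_0]$. To the right it is defined by reflection. Trimming this pilot is related to the penalty on the modal value used by Woodroofe and Sun (1993).

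> **Interval estimator.** Compute the two Grenander pilots whose modes are the order statistics of ranks $\lceil0.48n\rceil$ and $\lceil0.52n\rceil$. Apply TRIM to each, and output the average.

Sorting, computing the convex hulls and finding $\Lambda$ take $O(n\log n)$ time. Using two modes handles the case in which almost half the samples are outliers. We prove the following in Appendix B.1.

**Lemma 8.** *The interval estimator has guarantee $(2+\alpha,\,O(1/(\beta n)))$ for $\mathcal U$.*

### 5.3 General Sets

In higher dimensions we use the minimax theorem and take a Bayesian predictive density as the pilot, as in Yang and Barron (1999). We control its error by revealing the unknown set one scale at a time. This adapts the idea of chaining mutual information (Asadi et al., 2018). The proof is in Appendix B.2.

**Lemma 9.** *Let $\mathcal A$ be a family of subsets of a region of volume one, each of volume at least $1/2$. Suppose that for some $\rho>0$ and all $0<\delta\le1$, it has a $\delta$-net of size $\exp(O(\delta^{-\rho}))$ in the distance $|A\triangle A'|$. Then the class $\{u_A:A\in\mathcal A\}$ satisfies*
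$$\mathcal R_n^{2+\alpha}\lesssim\begin{cases}\beta\,(\beta^2n)^{-1/(1+\rho)},&\rho<1,\\ n^{-1/2}\log(1/\beta),&\rho=1,\\ n^{-1/(1+\rho)},&\rho>1.\end{cases}$$

After rescaling volume, the net condition holds for $\mathcal K_D$ with $\rho=(D-1)/2$ (Bronshtein, 1976), and for $\mathcal H_s$ with $\rho=1/s$ (Kolmogorov and Tikhomirov, 1959). Lemmas 8 and 9, together with Section 4.3, prove Theorems 1 and 2.

## 6 Optimal Factors Above Two

### 6.1 Context and Results

Baraud (2021) observed that his robust total-variation estimators miss the optimal rate in some parametric models. Theorem 3 gives an obstruction that applies to every estimator.

A shift of size $w\ll n^{-1/2}$ can be detected only at the jump of $\varphi$. It can therefore be imitated by moving mass about $Jw$. An estimator with rate $1/n$ must follow the imitation, which moves its output by about $Vw$. The imitation can be arranged so that these two errors add, giving the ratio $(J+V)/J$.

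To realize a prescribed $c^*\ge2$, let $\sqrt\varphi$ be proportional to the piecewise linear function through $(0,1)$, $(1,\sqrt{c^*-1})$ and $(2,0)$. Then $V/J=c^*-1$, and $\mathcal T_\varphi\subset\mathcal P_{4,2}$ on $[0,3]$.

### 6.2 Construction

Fix $c>c^*$. In this section, $\beta\in(0,1]$ is a constant chosen so that $1+(1+\beta)^3V/J\le c$. Put $J'=J/(1+\beta)$. Since $\varphi\ge J'$ on some interval starting at zero, we can choose $\eta>0$ with
$$\int_0^x\varphi\ge\min\{J'x,3\eta\}\qquad\text{for all }x\ge0.$$
We locate the jump by extrapolating backward from the lower quantiles:
$$\hat\theta=\sup\Big\{x-\frac{(1+\beta)\,\nu(-\infty,x)}{J'}\ :\ \nu(-\infty,x)\le\eta\Big\}.$$
The estimator outputs $\varphi_{\hat\theta}$, unless that density is far from a fixed-width histogram of the samples. In that case it outputs the histogram. Appendix C specifies the constants and proves Theorem 3.

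## A Proofs for Section 3

### A.1 Proof of Lemma 4

Put $\omega=1-\int\tau p$ and fix an integer $N$. Partition the space into finitely many sets $B$ with $p(B)\le1/N$, on each of which $\tau$ has a constant value $\tau_B$. Then $g$ is the sum of the components $\tau_Bp\mathbf 1_B$ and of $N$ copies of $(g-\tau p)/N$. Every component has mass at most $1/N$.

Replace the nonzero components, independently, by random measures.

- Replace $\tau_Bp\mathbf 1_B$ by $p\mathbf 1_{B'}$, where $B'\subseteq B$ is chosen as follows. Map $B$ to the circle of length one so that the normalized restriction of $p$ becomes uniform. Let $B'$ be the preimage of a uniformly rotated arc of length $\tau_B$.
- Replace each copy of $(g-\tau p)/N$ by one atom of the same mass, at a location drawn from the normalized copy.

Each replacement has the same total mass as its component, and has that component as its mean. Their sum $f$ is a random distribution. It shares mass at least $1-\omega$ with $p$, so $\|f-\mathcal C\|\le\omega$.

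Sample from $f$ by first choosing a component label for each sample. The labels have the same law as under $g$, and are distinct with probability at least $1-n^2/N$. Given distinct labels, the samples have the same conditional law as under $g$, and are independent of the unused replacements.

The mass of $\hat f\wedge f$ is at most the sum of the overlaps of $\hat f$ with the individual replacements. The used ones contribute at most $n/N$. An unused atom almost surely contributes nothing, since $\hat f$ has only countably many atoms. An unused $p\mathbf 1_{B'}$ contributes $\tau_B\int_Bp\wedge q$ in conditional expectation. Therefore
$$1-\mathbb E\|\hat f-f\|\le\mathbb E_g\int\tau(p\wedge q)+\frac{2n^2}N=1-\omega-\mathbb E_g\int\tau(p-q)_++\frac{2n^2}N .$$
The guarantee gives $\mathbb E\|\hat f-f\|\le c\omega+\epsilon$. Letting $N\to\infty$ proves the lemma. $\blacksquare$

### A.2 Proof of Lemma 5

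Since $h\le\lambda$, we have $\hat f\wedge f\ge q\wedge h\ge\min\{q/\lambda,1\}h$. This proves the first claim.

For the second, let
$$y=(1-q/\lambda)_+\mathbf 1_A=\int_0^1\mathbf 1_{A\cap\{q<\mu\lambda\}}\,d\mu,\qquad T=\int y\,u_A .$$
Then
$$\mathcal L(q)=\omega+\int yh=\omega+\int yq+\int_0^1e(\mu)\,d\mu.$$
By Jensen's inequality,
$$\int yq=\int y(1-y)\,u_A\le T-T^2\le(1-\gamma)T+\gamma^2/4 .$$
Finally, $T=\int_{A\cap\{q<\lambda\}}(u_A-q)\le\omega+e(1)$. $\blacksquare$

### A.3 Proof of Lemma 6

Letting $B$ shrink to the empty set shows $Z\ge0$. By symmetry, it suffices to bound the supremum over left half-lines.

Generate the samples by the quantile transform from uniform variables with empirical distribution function $U_n$. Let $\Gamma(y)=\sup_{0\le x\le\min\{y,1\}}|U_n(x)-x|$. Both expressions in the definition of $Z$ are at most $2\Gamma(y)-\beta y$, where $y=f(B)$.

For $y\ge1/n$ we have $\mathbb E\,\Gamma(y)^4\lesssim(y/n)^2$. For $y\le1/2$, this follows from Doob's inequality for the martingale $(U_n(x)-x)/(1-x)$ and the fourth central moment of the binomial. For $y>1/2$, it follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

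Put $y_k=2^k/(\beta^2n)$. Using $(a-b)_+\le a^4/b^3$, the expected supremum is at most
$$2\,\mathbb E\Gamma(y_0)+\sum_{k\ge0}\mathbb E\big(2\Gamma(y_{k+1})-\beta y_k\big)_+\lesssim\sqrt{\frac{y_0}n}+\sum_{k\ge0}\frac1{n^2\beta^3y_k}\lesssim\frac1{\beta n}.\qquad\blacksquare$$

## B Proofs for Section 5

### B.1 Proof of Lemma 8

Fix $f$ and $A=[a,b]$. Let $h=f\wedge u_A$, so that $\omega=\|f-u_A\|\ge f(A^c)$. With $Z$ as in Lemma 6, every open half-line $B$ satisfies
$$(1+\beta)\nu(B)-f(B)\le3\beta f(B)+2Z.\tag{8}$$

*One pilot.* Let $g$ be a Grenander pilot whose mode $x_0$ lies in $A$. By the definition of the convex minorant, $g$ is nondecreasing to the left of $x_0$. Also, $g(-\infty,x)\le\nu(-\infty,x)$ for $x\le x_0$, with equality at the knots and at $x_0$. The reflected statements hold on the right. We claim that $q=\mathrm{TRIM}(g)$ satisfies (6) with $\xi=6Z$.

If $\mu\lambda>\Lambda$, then $q$ has mass one and $q<\mu\lambda$ everywhere. By (8),
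$$e(\mu)=q(A^c)-\omega\le(1+\beta)\nu(A^c)-f(A^c)\le3\beta\omega+4Z .$$

If $\mu\lambda\le\Lambda$, then $q=(1+\beta)g$ on $\{q<\mu\lambda\}$. Up to an endpoint, the part of this set to the left of $x_0$ is a half-line $(-\infty,a')$, where $a'$ is a knot or $x_0$. If $a'\le a$, this part contributes nothing to $e(\mu)$. Otherwise $g[a,a')\ge\nu[a,a')$, so it contributes at most
$$f[a,a')-(1+\beta)\nu[a,a')\le3Z+3\beta f(-\infty,a).$$
Here we used the definition of $Z$ at $a'$ and (8) at $a$. Adding the contribution from the right proves the claim.

*Two pilots.* By the DKW inequality, outside an event of probability $O(1/n)$ we have $|\nu(I)-f(I)|\le0.01$ for all intervals $I$. Assume this holds. An interval that misses one of the two modes has empirical mass at most $0.52$. An interval that misses both has empirical mass at most $0.48$.

- If $\omega\le0.46$, then $\nu(A)\ge0.53$, so $A$ contains both modes. Both estimates obey (7). By convexity, the error of their average obeys the same bound.
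- If $0.46<\omega<1/2$, then $\nu(A)>0.49$, so $A$ contains at least one mode. Lemma 5 with $\gamma=1$ bounds the error of that estimate by $3/4+3\beta\omega+6Z$. Since $\beta\le1/20$, the average has error at most $7/8+3/80+3Z\le2\omega+3Z$.
- If $\omega\ge1/2$, the error is at most $1\le2\omega$.

Take expectations and apply Lemma 6. When $\alpha<\alpha_n$, the extra term in (7) is $n^{-2/3}\lesssim1/(\beta n)$. Taking the infimum over $A$ completes the proof. $\blacksquare$

### B.2 Proof of Lemma 9

We may assume that $n$ is large. Put
$$\delta_*=n^{-1/(1+\rho)},\qquad\delta_0=(\beta^2n)^{-1/(1+\rho)},\qquad\delta_k=2^{-k}\delta_0,$$
and let $L\ge1$ be the first index with $\delta_L\le\delta_*$. Since $\beta\ge\alpha_n/20$, we have $\delta_0\lesssim\alpha_n$, and hence $\log n\lesssim\delta_0^{-\rho}$.

*Reduction to a finite problem.* Replace $\mathcal A$ by a $\delta_*$-net, and enlarge each of its sets by volume less than $1/n$ so that its volume is a multiple of $1/n$. For sets of volume at least $1/2$, we have $\|u_A-u_{A'}\|\le2|A\triangle A'|$. The replacement therefore costs $O(\delta_*)$, which is within each claimed bound.

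For each set $A$ of the new family, choose approximations $A_0,\dots,A_L=A$ in that family. Using the nets, we can ensure that $|A\triangle A_k|\lesssim\delta_k$ and that $A_k$ takes at most $\exp(O(\delta_k^{-\rho}))$ values. The level $\lambda=1/|A|\le2$ takes at most $n$ values.

The family cuts the region into finitely many cells. Merge the null cells and the exterior into one extra cell, which we treat as having volume one and lying in no $A$. Consider estimators that see only the cells of the samples, and output a function $q\ge0$ that is constant on cells and has mass at most one.

Let $h=f\wedge u_A$. By Lemma 5, it suffices to bound $\mathbb E\mathcal L(q)-(2+\alpha)\omega$ uniformly over the triples $(A,f,h)$. This quantity is unchanged when $f$ and $h$ are averaged over cells, so we take both to be constant on cells. They still satisfy $h\le\min\{f,u_A\}$.

The quantity is convex and continuous in the estimator, which ranges over a compact convex set. By the minimax theorem, it suffices to bound its mean under each finitely supported prior on $(A,f,h)$, using an estimator that may depend on the prior. By convexity, that estimator may be randomized.

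*The pilot.* Fix the prior. Let $i$ be uniform on $\{0,\dots,n-1\}$, and let $Y=(i,X_1,\dots,X_i)$. Put $W_k=(\lambda,A_0,\dots,A_k)$, with $W_{-1}$ constant. Define
$$f_k=\mathbb E[f\mid Y,W_k],\qquad g=f_{-1},\qquad q=\mathrm{TRIM}(g).$$
Then $q$ has mass one, and $f_k$ is the conditional law of $X_{i+1}$ given $(Y,W_k)$. By the chain rule for mutual information, for $0\le k\le L$,
$$\mathbb EH^2(f_k,f_{k-1})\le\mathbb E\,\mathrm{KL}(f_k\|f_{k-1})=\frac{I(W_k;X_1,\dots,X_n\mid W_{k-1})}n\lesssim\frac{\delta_k^{-\rho}}n.\tag{9}$$

*Fine scales.* We claim that every union of cells $B$ determined by $(Y,\lambda)$ satisfies
$$\mathbb E\,h(A\cap B)\le\mathbb E f_0(A\cap B)+\Delta,\qquad\text{where }\Delta\asymp\sum_{k=1}^L\sqrt{\delta_k^{1-\rho}/n}.\tag{10}$$
Put $\tilde f_k=\min\{f_k,\lambda\}$. The pair $(Y,W_L)$ determines $A\cap B$, and $h\le\min\{f,\lambda\}$. Hence $\mathbb E\,h(A\cap B)\le\mathbb E\tilde f_L(A\cap B)$.

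For $k\ge1$,
$$\int_{A\cap B}(\tilde f_k-\tilde f_{k-1})\le\int_{A_{k-1}\cap B}(\tilde f_k-\tilde f_{k-1})+\int_{A\triangle A_{k-1}}|\tilde f_k-\tilde f_{k-1}| .$$
The first term on the right has nonpositive mean, by Jensen's inequality conditionally on $(Y,W_{k-1})$. For the second, truncation at $\lambda$ gives
$$|\tilde f_k-\tilde f_{k-1}|\le2\sqrt\lambda\,\big|\sqrt{f_k}-\sqrt{f_{k-1}}\big|.$$
By Cauchy–Schwarz and (9), its mean is $O\big(\sqrt{\delta_k^{1-\rho}/n}\big)$. Summing over $k$ and using $\tilde f_0\le f_0$ proves (10).

*The coarsest scale.* Write $H^2=H^2(f_0,g)$. For all $x,y\ge0$,
$$x\le(1+\beta)y+\frac2\beta(\sqrt x-\sqrt y)^2.\tag{11}$$
Fix $\mu$ and let $B=\{q<\mu\lambda\}$.

If $\mu\lambda\le\Lambda$, then $q=(1+\beta)g$ on $B$, and (11) gives $\int_{A\cap B}(f_0-q)\le2H^2/\beta$. If $\mu\lambda>\Lambda$, then $B$ is the whole space, and (11) gives
$$\int_{A\cap B}(f_0-q)=q(A^c)-f_0(A^c)\le(1+\beta)g(A^c)-f_0(A^c)\le3\beta f_0(A^c)+\frac{4H^2}\beta .$$
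The last bound therefore holds in both cases.

Applying (10) to the whole space shows that $\mathbb Ef_0(A^c)\le\mathbb E\omega+\Delta$. Applying it to $B$ then gives
$$\mathbb E\,e(\mu)\le3\beta\,\mathbb E\omega+2\Delta+\frac{4\,\mathbb EH^2}\beta .$$
By (9), $\mathbb EH^2/\beta\lesssim\delta_0^{-\rho}/(\beta n)=\beta\delta_0$. Thus (6) holds in expectation with $\xi\lesssim\Delta+\beta\delta_0$.

*Summing the scales.* There are three cases.

- If $\rho<1$, then $\Delta\lesssim\sqrt{\delta_0^{1-\rho}/n}=\beta\delta_0$.
- If $\rho=1$, then $\Delta\lesssim n^{-1/2}\log(1/\beta)$ and $\beta\delta_0=n^{-1/2}$.
- If $\rho>1$, then $\Delta\lesssim\delta_*$ and $\beta\delta_0\le\delta_*$.

When the extra term $\alpha_n^2$ appears in (7), it is of order $\beta\delta_0$ for $\rho<1$, and at most $\delta_*$ for $\rho\ge1$. The lemma follows from (7). $\blacksquare$

## C Proofs for Section 6

We use two standard facts about a function of total variation $2V$: its translates satisfy $\|\varphi_w-\varphi\|\le V|w|$, and $\|\varphi_w-\varphi\|/w\to V$ as $w\downarrow0$. Le Cam's two-point bound, with $w$ a small multiple of $1/n$, then gives $\mathcal R_n(\mathcal T_\varphi)\gtrsim1/n$. For $c>2$, inequality (1) gives $\mathcal R_n^c\lesssim n^{-1/2}$. The following two bounds complete the proof of Theorem 3.

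### C.1 Proof that $\mathcal R_n^c\gtrsim n^{-1/2}$ for $c<c^*$

Take an estimator with guarantee $(c,\epsilon)$. For small $w>0$, put
$$\omega=\int_0^w\varphi,\qquad\Delta=\|\varphi_w-\varphi\|,\qquad g=\varphi\mathbf 1_{[0,w)}+(1-\omega)\varphi_w .$$
Lemma 4, with $p=\varphi_w$ and $\tau=1-\omega$, gives
$$(1-\omega)\,\mathbb E_g\|\hat f-\varphi_w\|\le(c-1)\omega+\epsilon .$$

The densities $g$ and $\varphi$ agree outside $[w,b+w]$. On that interval their square roots differ by $O(w)$, by the Lipschitz assumption. Hence $H^2(g,\varphi)\lesssim w^2$, and $\|g^{\otimes n}-\varphi^{\otimes n}\|\le Cw\sqrt n$ for a constant $C$.

Since $\varphi$ belongs to the class, $\mathbb E_\varphi\|\hat f-\varphi\|\le\epsilon$. Therefore
$$\mathbb E_g\|\hat f-\varphi_w\|\ge\Delta-\mathbb E_g\min\{\Delta,\|\hat f-\varphi\|\}\ge\Delta(1-Cw\sqrt n)-\epsilon .$$
Combining the two bounds,
$$2\epsilon\ge(1-\omega)(1-Cw\sqrt n)\,\Delta-(c-1)\,\omega .$$
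As $w\downarrow0$, we have $\Delta/w\to V$ and $\omega/w\to J$. The assumption $c<c^*$ means $V>(c-1)J$. Taking $w$ to be a sufficiently small constant multiple of $n^{-1/2}$ gives $\epsilon\gtrsim n^{-1/2}$. $\blacksquare$

### C.2 Proof that $\mathcal R_n^c\lesssim1/n$ for $c>c^*$

Let $\varphi_\theta$ be a closest member of the class to $f$, and put $\omega=\|f-\varphi_\theta\|$. Take $\beta$, $J'$, $\eta$ and $\hat\theta$ from Section 6.2, and $Z$ from Lemma 6.

*The local estimate.* Suppose $2\omega+Z<\eta$. Then $\nu(-\infty,\theta)\le(1+\beta)\omega+Z<\eta$, so $x=\theta$ is admissible in the definition of $\hat\theta$. This gives
$$\hat\theta\ge\theta-(1+\beta)^2(\omega+Z)/J' .$$
Conversely, every admissible $x>\theta$ satisfies
$$\min\{J'(x-\theta),3\eta\}\le\varphi_\theta(-\infty,x)\le(1+\beta)\nu(-\infty,x)+Z+\omega<3\eta .$$
The minimum must be its first argument, so $\hat\theta\le\theta+(\omega+Z)/J'$. Together these bounds give $|\hat\theta-\theta|\le(1+\beta)^3(\omega+Z)/J$, and hence
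$$\|\varphi_{\hat\theta}-f\|\le\omega+V|\hat\theta-\theta|\le c\,(\omega+Z).\tag{12}$$

*The histogram.* Put $\zeta'=(c-2)\eta/6$. Choose a constant $\zeta>0$ so small that
$$\zeta\le\min\{\zeta',\eta/3\},\qquad \frac{\zeta'}{c+2}-\zeta\ge\frac\zeta{c-2}.$$
Divide $[0,b+1]$ into a constant number of equal bins. Let a bar denote averaging over each bin, with all mass outside $[0,b+1]$ moved to one fixed point. This operation does not increase distances.

With enough bins, $\|\bar\varphi_\theta-\varphi_\theta\|\le\zeta/2$ for all $\theta\in[0,1]$. By the DKW inequality, outside an event of probability $O(1/n)$ we have $Z\le\zeta$ and $\|\bar\nu-\bar f\|\le\zeta/2$. In that case,
$$\|\bar\nu-f\|\le\|\bar\nu-\bar f\|+\|\bar f-\bar\varphi_\theta\|+\|\bar\varphi_\theta-\varphi_\theta\|+\omega\le2\omega+\zeta .$$

*The final estimate.* Output $\varphi_{\hat\theta}$ if $\|\varphi_{\hat\theta}-\bar\nu\|\le\zeta'$, and $\bar\nu$ otherwise. Outside the exceptional event there are three cases.

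- If $\omega\ge\eta/3$, either output has error at most $2\omega+\zeta+\zeta'\le c\omega$.
- If $\omega<\eta/3$ and the output is $\varphi_{\hat\theta}$, then (12) bounds the error.
- If $\omega<\eta/3$ and the output is $\bar\nu$, then (12) gives $\zeta'<\|\varphi_{\hat\theta}-\bar\nu\|\le(c+2)(\omega+\zeta)$. Hence $\omega\ge\zeta/(c-2)$, and the error is at most $2\omega+\zeta\le c\omega$.

The expected error is therefore at most $c\omega+c\,\mathbb EZ+O(1/n)$, which is $c\omega+O(1/n)$ by Lemma 6. $\blacksquare$
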